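# An Approximation Scheme for Steiner Trees with Elmore Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a deterministic polynomial-time approximation scheme for routing a net with arbitrarily many sinks in the rectilinear plane, minimizing either the maximum Elmore delay or a weighted sum of Elmore delays. The best previous ratio was 3.39. The scheme can also meet any feasible set of individual delay bounds up to a factor $1+\epsilon$, with near-minimum capacitance.**

**The result extends to three-dimensional global routing graphs with a bounded number of layers and wire types, and with bounded ratios among edge resistances and among edge capacitances. There the algorithm chooses topology, layers, and wire types together. It optimizes congestion prices up to an additive error of $\epsilon$ times the largest edge price times the capacitance of the net. A net may use parallel wires, each of which is paid for.**

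**As a consequence, the fractional resource sharing formulation of timing-constrained global routing with RC delays can be solved within a factor $1+\epsilon$ in these graphs, provided that edge capacities may be exceeded at a bounded penalty. The running times are polynomial for fixed $\epsilon$, but not practical.**

***Index Terms*—Elmore delay, Steiner trees, approximation scheme, global routing, interconnect synthesis**

## I. Introduction

The delay of a net depends on its Steiner tree in two opposing ways. The driver has to charge the whole tree, which favors a short tree. Each wire has to charge everything behind it, which favors a separate connection for every sink. The Elmore model [9] captures both effects.

Consider many sinks spread over a region far from the source. One trunk is too slow, and one trunk per sink overloads the driver. A good solution has an intermediate number of branches, which may run through the same area and cross each other. The position of each wire then affects the delays of distant sinks. A geometric dynamic program in the style of Arora [2] would have to remember a load and a delay for every wire that enters a square, and there can be polynomially many such wires. Merging them, as one does when minimizing length, destroys the timing.

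This problem is also the missing subroutine in timing-constrained global routing. Held, Müller, Rotter, Scheifele, Traub, and Vygen [12] reduced the fractional routing of a whole chip to an oracle for a single net. With RC delays, the oracle must minimize congestion prices plus weighted Elmore delays, and its approximation ratio carries over to the chip. For nets with several sinks, their oracle treats congestion and layers heuristically, and they leave the choice of wire types for future research.

### A. Algorithms for Elmore delay trees

The direct optimization of Elmore delay was proposed by Boese, Kahng, and Robins [5]. Boese et al. [7] showed that a weighted sum of delays can be minimized on the Hanan grid, which gives an exponential-time algorithm. The Hanan grid does not suffice for the maximum delay [6].

Scheifele [17] found the first constant-factor algorithm for both objectives, with ratio 3.39 in the rectilinear plane. It cuts a short tree into parts and reconnects them to the source. We know of no later improvement. Rotter [16], in joint work with Hähnle, obtained an approximation scheme with congestion prices for a bounded number of sinks. For linear delays, the oracle problem is the cost-distance problem, which has logarithmic approximations [13], [14].

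### B. Our contribution

We prove that both Elmore objectives admit a polynomial-time approximation scheme in the rectilinear plane. The number of sinks, their weights and capacitances, and the driver resistance are arbitrary. A fully polynomial scheme is impossible unless *P* = *NP*, because a large driver resistance yields the strongly *NP*-hard rectilinear Steiner tree problem [11].

Our main result, Theorem 10, allows an arbitrary nondecreasing delay penalty at each sink. It holds in layered routing graphs with bounded technology parameters, and it includes congestion prices with the additive error stated in the abstract. It gives a $(1+\epsilon)$-approximate RC oracle, for example, when the edge prices have bounded ratio and the sink capacitance per vertex is bounded. Some restriction on the prices is necessary (Proposition 14).

As in [17], different parts of a tree may run in parallel. An edge of a global routing graph represents many tracks, and we charge every wire separately. Our guarantees hold in comparison with ordinary Steiner trees too, but the output need not be a subgraph of the routing graph.

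The main idea is to forget which wire belongs to which branch. We describe the branches by a constant number of templates, each consisting of many small pieces. All pieces with the same role are merged into one flow. A constant number of flows can be optimized in polynomial time, however large their values are. This controls only the *average* resistance and capacitance of the pieces. We then show that they can be reassembled so that *every* sink receives almost the delay predicted by its template.

Several ingredients come from earlier work. The reconnection step adapts [17], and the rings follow Adamaszek, Czumaj, and Lingas [1]. We use Arora's shifted dissection [2] and the representative sets of Bodlaender et al. [4]. Rounding in consecutive groups goes back to Fernandez de la Vega and Lueker [10]. Das and Mathieu [8] used it inside a dissection to obtain a quasi-polynomial scheme for vehicle routing.

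Section II defines the model, and Section III reduces the problem to one distance scale. Section IV optimizes the flows, and Section V turns them into trees. Section VI contains the overall algorithm and its consequences.

## II. Routing graphs and delay model

### A. Routing graphs

Let $\Lambda\ge1$ be an integer. Let $G$ be a connected undirected graph, possibly with parallel edges, with positions $\mathrm{pos}:V(G)\to\mathbb Z^2$. We write $\mathrm{dist}(v,w)$ for the minimum number of edges on a $v$-$w$-path. We call $G$ a *$\Lambda$-graph* if the following hold.

1. Each position is taken by at most $\Lambda$ vertices, and all degrees are at most $\Lambda$. The positions of the ends of an edge have $\ell_1$-distance at most 1.
2. $\mathrm{dist}(v,w)\le\Lambda(1+\|\mathrm{pos}(v)-\mathrm{pos}(w)\|_1)$ for all $v,w$.
3. Every edge $e$ has a resistance $\mathrm{res}(e)\in[1,\Lambda]$ and a capacitance $\mathrm{cap}(e)\in[1,\Lambda]$.

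This covers the usual three-dimensional grids with preferred directions, where parallel edges represent wire types. Every edge also has a congestion price $\mathrm{price}(e)\in[0,\pi]$.

### B. Routing trees

A net consists of a source vertex $s$ with driver resistance $\mathrm{res}(s)\ge0$ and a set $S$ of $n$ sinks. Each sink $t$ is placed at a vertex and has a capacitance $\mathrm{cap}(t)\ge0$.

A *routing tree* $Y$ is an arborescence whose *nodes* are placed at vertices of $G$. Its root is placed at $s$, and the sinks are distinct leaves. Each arc is a *wire* or a *contact*. A wire is a copy of an edge joining the vertices of its ends. A contact joins two nodes at the same vertex and has zero resistance, capacitance, and price. We may assume that every sink is entered by a contact. Contacts also allow us to reduce out-degrees to two. A *branch* is an arc leaving the root together with everything below it.

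Let $\mathrm{price}(Y)$ be the total price of the wires. Let $C_Y(y)$ be the total capacitance of the wires and sinks in the subtree rooted at $y$, and let $C(Y)$ be its value at the root. The *wire delay* and the *Elmore delay* of a sink $t$ are

$$w_Y(t):=\sum_{e=(x,y)}\mathrm{res}(e)\Big(\frac{\mathrm{cap}(e)}2+C_Y(y)\Big),\qquad d_Y(t):=\mathrm{res}(s)\,C(Y)+w_Y(t),$$

where the sum is over the path from the root to $t$. The wire delay depends only on the branch containing $t$. Writing $\rho(x)$ for the distance from $s$ to the vertex of $x$, we have

$$w_Y(t)\ge\rho(t)^2/2.\tag{1}$$

A tree is *reduced* if all leaves are sinks and no unbranched path returns to a vertex that it has left. Every tree can be reduced without increasing its capacitance, its price, or any delay. A reduced tree has at most $2n|V(G)|$ wires.

Let $1/\epsilon$ be a positive integer. In Sections III–V we assume that the instance is *rounded*: $\pi\le1$, all edge data are multiples of $\epsilon$, and all sink capacitances are multiples of $\epsilon/n$. This is justified in Section VI.

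## III. Reduction to one distance scale

### A. Cutting and reconnecting

*Lemma 1:* Let $X$ be a set of non-root nodes of a routing tree. One can delete the arcs entering the nodes of $X$ and join each $x\in X$ to the root by a new path with at most $\Lambda\rho(x)$ wires, so that no wire delay increases.

PROOF. Let $C$ be the capacitance that remains below $x$, and let $\ell$ be the number of wires on the old path to $x$. The old wire delay at $x$ is at least the delay of this path when loaded only by $C$. That delay is at least $\ell(\ell/2+C)$.

If $\ell\le\Lambda\rho(x)$, use a copy of the old path. Otherwise use a shortest path, whose delay is at most $\Lambda\rho(x)(\Lambda\rho(x)/2+C)$. On the remaining old arcs, the loads do not increase. ∎

We will use the following operation three times. To *cut with threshold $\vartheta$* an arborescence with out-degrees at most two, process its arcs bottom-up. Delete an arc if its capacitance, plus the capacitance still attached below it, is at least $\vartheta$. The capacitances responsible for different deletions are disjoint. Hence the thresholds of the deleted arcs sum to at most the total capacitance, even if the threshold depends on the arc. Each remaining component is a single sink or has capacitance less than twice the largest threshold used in it.

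### B. Rings

Set $b:=2\Lambda^2/\epsilon$, $B:=2\cdot3^b$, and $K:=2b+\Lambda^2$. A sink is *solitary* if $\mathrm{cap}(t)\ge b\rho(t)$.

Let $H(j):=1+\frac12+\dots+\frac1j$. For an offset $\tau\in[0,1)$, partition $V(G)\setminus\{s\}$ into *rings* according to the value of $\lfloor\tau+H(\rho(v))/b\rfloor$. There are at most $|V(G)|$ different partitions.

The *radius* $D$ of a ring is the largest value of $\rho$ in it. Every vertex $v$ of the ring satisfies $\ln\frac{D+1}{\rho(v)+1}\le H(D)-H(\rho(v))<b$, and hence

$$\rho(v)\ge D/B.\tag{2}$$

*Lemma 2:* For every routing tree $Z$ there are an offset $\tau$ and a routing tree $Z'$ with the following properties. No wire delay is larger than in $Z$. The capacitance and the price each exceed those of $Z$ by at most $\epsilon C(Z)$. Every branch of $Z'$ either

- is a path to one solitary sink, or
- contains at least one sink, contains only non-solitary sinks of one ring, and has capacitance at most $KD$, where $D$ is the radius of that ring.

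PROOF. Detach every non-sink node placed at $s$ from its parent and identify it with the root. This increases nothing. Then reduce the out-degrees of all other nodes to two.

Choose $\tau$ uniformly at random, and delete all wires between different rings. A wire between distances $j\ge1$ and $j+1$ is deleted with probability $1/(b(j+1))$. So for some $\tau$, the values of $\rho$ at the heads of the deleted wires sum to at most $C(Z)/b$.

Next, cut the remaining forest with threshold $b\rho(y)$ on the arc $(x,y)$, skipping the arcs that leave the root. The values of $\rho$ at the new heads again sum to at most $C(Z)/b$. Every solitary sink is now isolated or is a child of the root.

Reconnect all heads by Lemma 1, and remove subtrees without sinks. This adds at most $2\Lambda C(Z)/b$ wires, whose capacitance and price are at most $\epsilon C(Z)$. A branch without a solitary sink consists of a path with at most $\Lambda D$ wires, followed by a subtree in one ring with capacitance less than $2bD$. ∎

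## IV. The network oracle

### A. Colored networks

We are given a set $I$ of *colors*. Each color $i$ has two vertices $\alpha_i,\beta_i$ and a multiplicity $m_i\in\{0,\dots,n\}$. Assigning sink $t$ to color $i$ incurs a penalty $\mathrm{pen}(t,i)\in\mathbb Q_{\ge0}\cup\{\infty\}$.

A *flow* is a multiset of oriented edges of $G$. Its *imbalance* is the vector of out-degrees minus in-degrees. Let $\chi_v$ be the unit vector of $v$. A *solution* consists of a partition $(S_i)_{i\in I}$ of the sinks and, for each color, a flow $F_i$ and a multiset $E_i$ of further edges, such that

- $F_i$ has imbalance $m_i(\chi_{\alpha_i}-\chi_{\beta_i})$, and
- $F_i+E_i$ connects every sink in $S_i$ to $\alpha_i$.

The *profile* of color $i$ is

$$\big(|S_i|,\ \ \mathrm{cap}(F_i+E_i)+\mathrm{cap}(S_i),\ \ \mathrm{res}(F_i),\ \ \mathrm{price}(F_i+E_i)\big).$$

*Theorem 3:* Fix $\Lambda$, $\epsilon$, $|I|$, and $0<\xi\le1$. Let $M$ be an integer bounding all sink capacitances. In time polynomial in $M$ and the input size, one can compute a list of solutions with the following property.

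Consider any solution of finite penalty in which each color $i$ has $k_i\le M$ edges. Then the list contains a solution with no larger total penalty and the same numbers $|S_i|$, in which the other profile entries of each color $i$ are larger by at most $\xi k_i$.

We call the solution in the second paragraph the *reference solution*. The rest of this section proves the theorem.

### B. Cells, ports, and rounded imbalances

Choose $h$ with $|V(G)|<2^h\le2|V(G)|$. Translate the positions into $\{0,\dots,2^h-1\}^2$, and add a shift from the same set. The algorithm tries all shifts, and the analysis uses a random one.

Recursively divide the *root cell* $[0,2^{h+1}]^2$ into four closed squares, down to side length 1. These squares are the *cells*. A vertex, with its sinks, is *owned* by the unit cell whose lower left corner is its position. An edge is owned by the owner of its lower or left end, so both ends lie in that cell. A larger cell owns whatever its unit cells own. Let $\partial Q$ be the set of vertices positioned on the boundary of the cell $Q$.

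Let $p$ be the smallest power of two with $p\ge288\Lambda^3h|I|/\xi$. Note that $2^{O(p)}$ is polynomial.

For each side length $\sigma$ we define a map $\varphi_\sigma:V(G)\to V(G)$. If $\sigma\le p$, it is the identity. Otherwise, for every cell of side $\sigma/p$, it maps all vertices owned by this cell to a fixed one among them. Then

$$\mathrm{dist}(v,\varphi_\sigma(v))\le2\Lambda\sigma/p\qquad\text{and}\qquad\varphi_{2\sigma}\circ\varphi_\sigma=\varphi_{2\sigma}.\tag{3}$$

The *ports* of a cell $Q$ of side $\sigma$ are $P_Q:=\varphi_\sigma(\partial Q)$. There are $O(\Lambda p)$ of them.

Storing arbitrary flow values at this many places would take quasi-polynomial space. The next lemma avoids this.

*Lemma 4:* For a cell $Q$ of side $\sigma$ one can construct a set $X_Q$ of at most $(4M+1)^2\,16^p$ integer vectors with the following property. For every integer vector $y$ supported on $\partial Q$ with $\|y\|_1\le4M$, there is $\hat y\in X_Q$ such that $y-\hat y$ is the imbalance of a flow with at most $16\Lambda^2\sigma\|y\|_1/p$ edges.

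PROOF. Visit the at most $4\Lambda\sigma$ vertices of $\partial Q$ in their order along the boundary, using shortest paths. This gives a walk with $\ell\le\Lambda(4\Lambda\sigma+4\sigma)\le8\Lambda^2\sigma$ edges. Put a mark after $\lceil j\ell/p\rceil$ edges, for $j=0,\dots,p$.

Regard the positive part of $y$ as $z$ tokens on the walk. Divide them into $p$ consecutive groups, whose sizes depend only on $z$ and are at most $\lceil z/p\rceil$. Move each group to its first token. At most $z/p$ tokens per group move, and the spans of the groups sum to at most $\ell$. So the total movement is at most $z\ell/p$. Moving each group back to the nearest mark costs at most another $z\ell/p$.

The result is determined by $z$ and a nondecreasing sequence of $p$ marks. There are $\binom{2p}p\le4^p$ such sequences. Treat the negative part in the same way, and let $X_Q$ contain all differences of two vectors of this form. ∎

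For the root cell we instead set $P_Q:=\emptyset$ and $X_Q:=\{0\}$.

### C. Partial solutions

A *partial solution* for a cell $Q$ assigns the sinks owned by $Q$ to colors at finite penalty, and contains multisets $F_i,E_i$ of edges of $G$. Its *residual* $y_i$ is the imbalance of $F_i$, minus the restriction of $m_i(\chi_{\alpha_i}-\chi_{\beta_i})$ to the vertices owned by $Q$. It also contains a set $U\subseteq P_Q\times I$ of *active ports* and a partition of $U\cup\{*\}$. The symbol $*$ stands for being connected to $\alpha_i$.

Partial solutions are generated as follows.

*Unit cells.* Choose any assignment, any $U$, and any multisets of owned edges with multiplicities at most $M$. We require that each sink is connected, in its color $i$, to $\alpha_i$ or to an active port. Active ports connected to their $\alpha_i$ go into the block of $*$. The others are partitioned by color and connected component.

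*Cells of side $\sigma>1$.* Take the union of partial solutions for the four children, and perform three steps.

1. For each color, choose $y_i\in X_Q$ with the same coordinate sum as the current residual. Add to $F_i$ a flow with the fewest edges that changes the residual to $y_i$. This is a minimum-cost flow problem.
2. Choose a subset $U'$ of the children's active ports whose image $U:=\{(\varphi_\sigma(v),i):(v,i)\in U'\}$ lies in $P_Q\times I$. For each $(v,i)\in U'$, add a shortest $v$-$\varphi_\sigma(v)$-path to $E_i$.
3. Form an auxiliary graph. Its nodes are $*$, the union of the children's active sets, and a disjoint copy of $U$. Join nodes that share a block in some child, and join each member of $U'$ to its image. Reject if a component misses $U\cup\{*\}$. Otherwise the components define the partition of $U\cup\{*\}$.

Three properties follow by induction. Ports in the block of $*$ are connected to their $\alpha_i$. Ports in any other block have one color and are connected to each other in it. Every sink is connected to its $\alpha_i$ or to an active port of its color. Hence every partial solution for the root cell is a solution.

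*Lemma 5:* For some shift, these rules generate a solution that arises from the reference solution by adding at most $\xi k_i/\Lambda$ edges to each color $i$.

PROOF. We describe the choices for one color $i$. Let $z_\sigma$ be the number of ends of its reference edges that lie on the boundary of a cell of side $\sigma$. For $\sigma\le2^h$, a vertex lies on such a boundary with probability at most $2/\sigma$. So $\mathbb E[z_\sigma]\le4k_i/\sigma$.

In each unit cell, take the owned part of the reference solution.

*Residuals.* Let $y_Q$ be the residual of the part of the reference solution owned by $Q$. These vectors add up over children, and they sum to zero over all cells of one size. A vertex with $y_Q(v)\ne0$ therefore lies in a second cell of that size, and so belongs to $\partial Q$.

The absolute imbalance of the reference flow at a vertex is at most its degree. Thus $\sum_Q\|y_Q\|_1\le2z_\sigma\le4M$, where the sum is over the cells of side $\sigma$.

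In step 1 we choose the vector $\hat y_Q$ from Lemma 4, or $0$ at the root. A feasible correcting flow is obtained by undoing the roundings of the children and performing the rounding of $Q$. Each rounding is used twice. Hence the roundings of side $\sigma$ account for at most $64\Lambda^2\sigma z_\sigma/p$ added edges.

*Ports.* Say that $Q$ *touches* $v$ if it owns a reference edge of color $i$ incident to $v$, or a sink of $S_i$ at $v$. Let $A_Q$ consist of the vertices in the reference component of $\alpha_i$ that are touched both by $Q$ and by another cell of the same size. They lie in $\partial Q$ and are ends of reference edges. So $\sum_Q|A_Q|\le4z_\sigma$.

In unit cells, activate $A_Q$. In step 2, choose $\varphi_{\sigma/2}(A_Q)$. This is allowed because every vertex of $A_Q$ belongs to $A_{Q'}$ for some child $Q'$. By (3), the active ports of $Q$ are then $\varphi_\sigma(A_Q)$, and the cells of side $\sigma$ add at most $8\Lambda\sigma z_\sigma/p$ edges.

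Whenever a reference path in the component of $\alpha_i$ passes from edges of one child to edges of another, the common vertex belongs to the sets $A_{Q'}$ of both children. By induction, two vertices of $A_Q$ joined by reference edges owned by $Q$ have their ports in the same block. Likewise, a vertex of $A_Q$ joined in this way to $\alpha_i$ has its port in the block of $*$.

Now take $v\in A_{Q'}$ for a child $Q'$. Follow a reference path from $v$ towards $\alpha_i$ until it ends or its next edge is not owned by $Q$. In the second case we have reached $A_Q$. So the port of $v$ is joined to $U\cup\{*\}$ in the auxiliary graph, and step 3 never rejects.

Summing over $\sigma=2,4,\dots,2^h$, the expected number of added edges is at most $288\Lambda^2hk_i/p\le\xi k_i/(\Lambda|I|)$. Nothing is added if $k_i=0$. Divide by $k_i$ and sum over the other colors. For some shift this sum is at most $\xi/\Lambda$. ∎

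### D. Keeping the tables small

A partition *completes* another partition of the same set if their only common coarsening is the partition with one block.

*Theorem 6 ([4], Theorem 3.7 of the arXiv version):* Given a family $\mathcal A$ of partitions of a set $W$ with nonnegative integer weights, one can compute in $|\mathcal A|\,2^{O(|W|)}$ time a subfamily of size at most $2^{|W|}$ with the following property. For every partition $\mathcal P$ of $W$, the minimum weight of a member completed by $\mathcal P$ is unchanged.

PROOF OF THEOREM 3. Scale the finite penalties to integers. The *key* of a partial solution consists of its residuals, its active set, and its profiles. Discard keys with a profile entry above $(2\Lambda+n)M$; this does not affect the construction in Lemma 5. Polynomially many keys remain for each cell.

We build tables bottom-up. For each key we apply Theorem 6, with the penalties as weights. In a unit cell, an assignment matters only through its penalty, its contribution to the profiles, and the set of pairs (vertex, color) that it uses. So we can insert the sinks one at a time, keeping a cheapest assignment for each value of the last two data. In a larger cell, we enumerate four table entries and all choices in steps 1 and 2. All of this takes polynomial time.

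We claim that if $\mathcal P$ completes a partial solution generated within the profile bounds, then it completes a table entry with the same key and no larger penalty. For unit cells this is Theorem 6.

For a larger cell, add to the auxiliary graph edges within the blocks of $\mathcal P$. The resulting graph is connected if and only if step 3 accepts and $\mathcal P$ completes the result. Remove the edges contributed by the first child. Every component now meets $U_1\cup\{*\}$, where $U_1$ is the active set of that child. The components therefore induce a partition that completes the child's partition. By induction, we can replace the child's partial solution by a table entry, keeping the graph connected and the key unchanged, without increasing the penalty. Do this for each child in turn, and then apply Theorem 6.

We output the root tables of all shifts. The claim and Lemma 5 complete the proof. ∎

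## V. Routing the sinks of one ring

*Theorem 7:* Fix $\Lambda$, $\epsilon$, $K$, and $\gamma>0$. Let an integer $1\le D\le|V(G)|$, a set of sinks of capacitance at most $KD$, and nondecreasing polynomial-time computable functions $g_t:\mathbb Q\to\mathbb Q_{\ge0}$ be given. One can compute in polynomial time a list of routing trees for these sinks with the following property.

Let $Z$ be any routing tree for them with $k$ branches, each containing a sink and having capacitance at most $KD$. Then the list contains a tree $Y$ with

$$C(Y)\le C(Z)+\gamma kD,\qquad\mathrm{price}(Y)\le\mathrm{price}(Z)+\gamma kD,$$

$$\sum_tg_t\big(w_Y(t)-\gamma D^2\big)\le\sum_tg_t\big(w_Z(t)\big).$$

In this section, the constants in $O(\cdot)$ depend only on $K$ and $\Lambda$. Let $a\ge18\Lambda$ be an integer constant, to be chosen at the end, and set

$$u:=D/a^{11},\qquad\theta:=a^3u.$$

### A. Pieces and their delays

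A *piece* is an arborescence of wires and contacts, possibly containing sinks. Its root, the *entry*, may be placed anywhere. One other non-sink node is its *exit*, and the path from entry to exit is its *spine*. We write $r$ for the resistance of the spine and $c$ for the capacitance of the whole piece.

To *compose* pieces along an arborescence $T$, replace each arc by a piece, identifying its tail with the entry and its head with the exit.

*Lemma 8:* Every branch of capacitance at most $KD$ is, up to added contacts, a composition of at most $q=O(a^{10})$ pieces of the following kinds:

- *light pieces*, with $c\le au$;
- *wire pieces*, consisting of one wire with $c>au$;
- *pin pieces*, consisting of contacts and one sink with $c>au$.

PROOF. Reduce the out-degrees to two. Mark the arcs that cutting with threshold $au/2$ would delete; there are at most $2Ka^{10}$. The *break nodes* are the root, the ends of marked arcs, and all lowest common ancestors of these nodes. There are $O(a^{10})$ of them.

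Put two arcs into the same piece if they are connected through non-break nodes. Each piece begins with a single arc leaving a break node, so there are $O(a^{10})$ pieces. A piece contains at most one further break node, by closure under lowest common ancestors. This node is its exit. If it is a sink or does not exist, add an exit joined to the entry by a contact.

A piece without a marked arc is light. Every other piece is a single marked arc, with its sink if it ends in one. ∎

Note that $qu=O(D/a)$. For arcs of $T$, write $j\prec i$ if $j$ is a proper ancestor of $i$. For nonnegative vectors $r,c$ indexed by the arcs, define the *nominal delay*

$$N_i(r,c):=\sum_{j\prec i}r_jL_j,\qquad\text{where }L_j:=\frac{c_j}2+\sum_{l\succ j}c_l.$$

*Lemma 9:* Assume that each vector below has total $O(D)$.

(a) Let a branch be composed of pieces with values $(r,c)$. Suppose that each piece is a single wire, or has $c\le4\theta$, or has $r=0$ and wire capacitance at most $4\theta$. Then the wire delay of every sink in piece $i$ differs from $N_i(r,c)$ by $O(\theta D)$.

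(b) Suppose that, for every $j$, the sum of $c'-c$ over each of $\{l:l\succeq j\}$ and $\{l:l\succ j\}$ is at most $\eta\ge0$, and so is the sum of $r'-r$ over $\{l:l\preceq j\}$. Then $N_i(r',c')\le N_i(r,c)+O(\eta D)$ for all $i$.

PROOF. (a) The spine of a piece $j\prec i$ contributes $r_jL_j$, up to an error of $r_jc_j/2$. There is no error if the piece is a single wire or $r_j=0$. So the errors sum to $O(\theta D)$. Within piece $i$, a resistance of at most $4\Lambda\theta$ drives a capacitance of $O(D)$.

(b) The load $L_j$ is the average of the two sums of $c$ named in the hypothesis, so $L'_j\le L_j+\eta$. Moreover, $L_j$ is nonincreasing along each path from the root. Summation by parts gives $\sum_{j\prec i}(r'_j-r_j)L_j\le\eta\max_jL_j$. Hence $N_i(r',c')-N_i(r,c)\le\eta\sum_jr'_j+\eta\max_jL_j$. ∎

### B. Templates

All nodes of $Z$ satisfy $\rho\le KD$. We choose a constant number of *anchors*, including $s$, so that every vertex with $\rho\le KD$ is within distance $u$ of an anchor. If $u<2\Lambda$, then $D$ is bounded and we take all these vertices. Otherwise we divide their positions into square blocks with $\lfloor u/(2\Lambda)\rfloor$ positions per side, and take one vertex from each nonempty block. Fix a nearest anchor for every vertex.

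Decompose each branch of $Z$ by Lemma 8, and move all entries and exits to their anchors.

- A light piece is extended at both ends by at most $u$ wires.
- A wire piece stays as it is. Its existence implies $u<1$, so its ends are anchors.
- A pin piece keeps a contact as its spine, and reaches its sink by at most $u$ wires.

Round the values $r$ and $c$ of the resulting *anchored pieces* up to multiples of $u$. Call the rounded values $\bar r_i$ and $\bar c_i$. They exceed the original values by $O(u)$, and light pieces have $\bar c_i\le2au$.

The *template* of a branch consists of $T$, the anchors of its nodes, the kind of each arc, the edge used by each wire piece, and the vectors $\bar r,\bar c$. The number of possible templates is bounded by a constant. Write $N_i:=N_i(\bar r,\bar c)$. By Lemma 9, a sink $t$ in piece $i$ of a branch of $Z$ satisfies

$$N_i\le w_Z(t)+O(D^2/a).\tag{4}$$

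The algorithm enumerates the number $m\le n$ of branches of each template. For each choice, it forms an instance of the network problem. Every arc $i$ of every used template is a color. Its vertices $\alpha_i,\beta_i$ are the anchors of the arc, and its multiplicity is that of the template.

A sink $t$ is *admissible* for a light arc $i$ if $\mathrm{cap}(t)\le au$ and $\mathrm{dist}(t,\alpha_i)\le2au$. It is admissible for a pin arc if $\mathrm{cap}(t)\le\bar c_i$ and $\mathrm{dist}(t,\alpha_i)\le u$. No sink is admissible for a wire arc. We set

$$\mathrm{pen}(t,i):=g_t(N_i-\gamma D^2/2)\tag{5}$$

for admissible pairs, and $\mathrm{pen}(t,i):=\infty$ otherwise.

For the correct multiplicities, the anchored pieces of $Z$ form a reference solution. Their spines form the flows $F_i$, and their other wires form the multisets $E_i$. Apply Theorem 3 with $\xi=1/(2a)$ and $M=O(nD)$. A light color of multiplicity $m$ has $k_i\le2aum$. So some listed solution has the following properties.

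- Its penalty is at most that of the reference solution.
- Each pin color has exactly $m$ sinks.
- The capacitance, flow resistance, and price of each light color exceed their reference values by at most $mu$.

We analyze the next two steps for this solution. The algorithm attempts them for every listed solution, and keeps each tree that it obtains.

### C. From networks to small pieces

Fix a light color $i$ of multiplicity $m$. Extract $m$ paths from $\alpha_i$ to $\beta_i$ from the flow, and use them as the spines of $m$ pieces. If $\alpha_i=\beta_i$, use contacts.

While an edge of this color joins a vertex visited by some piece to an unvisited vertex, append it to that piece. Such an edge has not been used before. In the end, all sinks of the color can be attached by contacts. The pieces satisfy

$$\sum c\le m(\bar c_i+u)\le3aum,\qquad\sum r\le m(\bar r_i+u).$$

Individual pieces may be large. At most $3m/a^2$ of them have $c>\theta$. Reduce their out-degrees to two and cut them with threshold $\theta$. A piece of capacitance $c>\theta$ yields at most $2c/\theta$ components. So we get at most $6m/a^2\le m$ components, each of capacitance at most $2\theta$.

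Replace each large piece by a shortest $\alpha_i$-$\beta_i$-path. Discard the components without sinks, and give the others to distinct pieces. Join each of them to the entry of its new piece by a shortest path to the vertex of one of its sinks, and orient it away from this path.

By admissibility and $\bar c_i\le2au$, each new path has at most $2au$ wires. There are at most $9m/a^2$ such paths. Their total capacitance, resistance, and price are therefore each at most $18\Lambda mu/a\le mu$. We now have $m$ pieces, containing all sinks of the color, with

$$c\le4\theta\ \text{ for each piece},\qquad\sum c\le m(\bar c_i+2u),\qquad\sum r\le m(\bar r_i+2u).\tag{6}$$

For a wire arc, take $m$ copies of its edge. For a pin arc, build one piece for each of its $m$ sinks, with a contact as spine and a shortest path to the sink. The pieces of these two kinds individually satisfy $r\le\bar r_i$ and $c\le\bar c_i+\Lambda u$.

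### D. Assembling the branches

Fix a template of multiplicity $m$. We have $m$ pieces for each arc, and must distribute them to $m$ branches. We use a grouping similar to that of Shmoys and Tardos [18].

Order the arcs by a depth-first search that always enters a largest subtree first. Then $\{l:l\succeq j\}$ and $\{l:l\succ j\}$ are intervals. Each set $\{l:l\preceq j\}$ is a union of $O(\log q)$ intervals, because entering any other subtree at least halves the number of nodes [19].

The *class* of a piece for a light arc is the pair $(r,c)$, rounded up to multiples of $u$. By (6), both entries are $O(a^3u)$, so there are $O(a^6)$ classes. List the pieces of each class in the order of their arcs. Divide each list into consecutive groups of size $m$, where the last group may be smaller.

Form a bipartite multigraph with the light arcs on one side and the groups on the other. Each piece is an edge between its arc and its group. Every arc has degree $m$, and every group has degree at most $m$. By König's edge-coloring theorem, the edges split into $m$ matchings, each of which covers all light arcs. Each matching supplies the pieces for the light arcs of one branch. The other pieces are distributed arbitrarily.

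Consider one branch and an interval $J$ of arcs. Suppose that a class has $z$ pieces belonging to $J$. They are consecutive in their list, so they meet at most $z/m+2$ groups. The branch thus receives at most $z/m+2$ of them. Summing over the classes and using (6), the values $(r',c')$ of the branch satisfy

$$\sum_{i\in J}c'_i\le\sum_{i\in J}\big(\bar c_i+O(u)\big)+O(a^9u),$$

and the same holds for $r'$ and $\bar r$. So Lemma 9(b) applies with

$$\eta=O(qu+a^9u\log q)=O(D/a).$$

Let $Y$ be the union of the assembled branches of all templates. By Lemma 9, *every* sink $t$ of color $i$ satisfies

$$w_Y(t)\le N_i+O(D^2/a).\tag{7}$$

PROOF OF THEOREM 7. For each color, the capacitance and the price of the new pieces exceed those of the corresponding pieces of $Z$ by $O(mu)$. The total excess is $O(kqu)=O(kD/a)$.

Choose $a$ so large that this is at most $\gamma kD$, and that the errors in (4) and (7) are at most $\gamma D^2/2$. By (5) and (7), $\sum_tg_t(w_Y(t)-\gamma D^2)$ is at most the penalty of the listed solution. This is at most the reference penalty, which by (4) is at most $\sum_tg_t(w_Z(t))$.

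There are polynomially many choices of multiplicities, and each has a constant number of colors. So the running time is polynomial. ∎

## VI. Overall algorithm

### A. The approximation scheme

Each sink $t$ is given a nondecreasing, polynomial-time computable penalty function $f_t:\mathbb Q_{\ge0}\to\mathbb Q_{\ge0}$. Algorithm 1 treats rounded instances.

**Algorithm 1** Elmore delay approximation scheme

1. For each possible capacitance $\hat C$ of a tree with at most $2n|V(G)|$ wires, and each partition into rings, perform steps 2–5.
2. Set $g_t(x):=f_t(\mathrm{res}(s)\hat C+\max\{x,0\})$.
3. For each solitary sink, and each wire capacitance and price up to $\Lambda|V(G)|$, list a path with these values and minimum wire delay, if one exists.
4. For the non-solitary sinks of each ring, compute the list of Theorem 7 with $\gamma:=\epsilon/(4B^2)$.
5. For each total capacitance and price, combine one tree from every list so as to attain these totals and minimize $\sum_tg_t(w_Y(t)/(1+\epsilon))$. Output the result, if one exists.

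*Theorem 10:* Fix $\Lambda$ and $\epsilon>0$. Given a net in a $\Lambda$-graph, edge prices in $[0,\pi]$, and penalty functions $f_t$, one can compute in deterministic polynomial time a list of routing trees with the following property. For every routing tree $Z$, the list contains a tree $Y$ with

$$C(Y)\le(1+\epsilon)C(Z),\qquad\mathrm{price}(Y)\le\mathrm{price}(Z)+\epsilon\pi C(Z),$$

$$\sum_{t\in S}f_t\Big(\frac{d_Y(t)}{1+\epsilon}\Big)\le\sum_{t\in S}f_t\big(d_Z(t)\big).$$

PROOF. It suffices to prove the statement with $O(\epsilon)$ in place of $\epsilon$. We may assume that $Z$ is reduced and that some sink is not at $s$. If $\pi=0$, the price inequality is trivial. Otherwise, scale the prices so that $\pi=1$.

*Rounding.* Round all data up as required in Section II. Edge resistances and capacitances grow by a factor of at most $1+\epsilon$, and the sinks gain at most $\epsilon$ in total. Every wire drives a load of at least $1/2$, and every tree has capacitance at least 1. Hence the capacitance and all delays of any tree grow by a factor $1+O(\epsilon)$. We divide the arguments of the $f_t$ by this factor. The price of $Z$ grows by at most $\epsilon C(Z)$. So we may assume that the instance is rounded.

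*Running time.* Step 3 is a dynamic program over triples (vertex, wire capacitance, price), running from the sink towards the source. The delay of an added wire depends only on that wire and the capacitance collected so far. Step 5 is a dynamic program over the lists. It is valid because wire delays in different branches are independent. In both programs, capacitance and price take polynomially many values.

*Guarantee.* Let $\tau$ and $Z'$ be given by Lemma 2, and consider the iteration with this offset and $\hat C=C(Z)$. For each solitary sink, step 3 lists a path that is no worse than its branch of $Z'$ in capacitance, price, and delay.

Consider a ring of radius $D$ that is served by $k$ branches of $Z'$. By (2), their capacitance is at least $kD/B$. So $\gamma kD$ is at most $\epsilon$ times their capacitance. By (1) and (2), each sink of the ring satisfies $\gamma D^2\le\epsilon w_Y(t)/2$ in every tree $Y$, and hence $w_Y(t)/(1+\epsilon)\le w_Y(t)-\gamma D^2$.

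By Theorem 7, step 5 therefore outputs a tree $Y$ with $C(Y)\le(1+\epsilon)^2\hat C$, with $\mathrm{price}(Y)\le\mathrm{price}(Z)+3\epsilon\hat C$, and with

$$\sum_tg_t\Big(\frac{w_Y(t)}{1+\epsilon}\Big)\le\sum_tg_t\big(w_Z(t)\big)=\sum_tf_t\big(d_Z(t)\big).$$

Finally, $d_Y(t)/(1+\epsilon)^2\le\mathrm{res}(s)\hat C+w_Y(t)/(1+\epsilon)$. ∎

Vias of zero capacitance, as in [12], can be allowed if all sinks have capacitance at least 1. An unbranched path in a reduced tree has fewer than $\Lambda$ consecutive vias. So a subtree with $n'$ sinks and $\ell$ other wires has at most $\Lambda(\ell+2n')$ vias. Giving each via capacitance $\epsilon/\Lambda$ thus increases all loads by a factor of at most $1+2\epsilon$. After scaling, Theorem 10 applies with a larger constant $\Lambda$ and a smaller $\epsilon$.

### B. The rectilinear plane

In the plane, nodes may be placed anywhere. After a choice of units, the resistance and the capacitance of an arc both equal its $\ell_1$-length.

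*Theorem 11:* The capacitance and penalty guarantees of Theorem 10 also hold in the rectilinear plane, with running time polynomial in the encoding length of the net.

PROOF. Let $R>0$ be the largest distance from $s$ to a sink. We may assume that $Z$ has at most $2n$ arcs. We may also assume that it lies in the square of side $2R$ centered at $s$, since projecting onto this square lengthens no arc.

Give a private shortest connection to every sink that is within distance $\epsilon R/n$ of $s$ or has $\mathrm{cap}(t)\ge R/\epsilon$. These sinks obtain their minimum possible wire delay, and removing them from $Z$ increases no other wire delay. The new wires have capacitance at most $\epsilon R+\epsilon\,\mathrm{cap}(S)\le\epsilon C(Z)$. The private branches add a fixed amount to the driver delay, which we include in the functions $f_t$ of the other sinks. The delays of the privately connected sinks will be controlled by the capacitance guarantee.

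The rest of $Z$ has capacitance $O(nR/\epsilon)$. Move its nodes to a grid through $s$ with mesh $\delta:=\epsilon^4R/n^4$. The lengths change by $O(n\delta)$ in total. So each wire delay changes by

$$O(n\delta\cdot nR/\epsilon)=O(\epsilon)\cdot(\epsilon R/n)^2.$$

As in (1), this is a relative change of $O(\epsilon)$.

After scaling, the grid is a 4-graph of polynomial size. Apply Theorem 10, dividing the arguments of the $f_t$ by $1+O(\epsilon)$. The tree corresponding to $Z$ again has capacitance $O(nR/\epsilon)$. Joining the sinks to their true positions therefore causes the same error once more. ∎

*Corollary 12:* In the rectilinear plane, and in $\Lambda$-graphs for fixed $\Lambda$, there are polynomial-time approximation schemes for minimizing a nonnegatively weighted sum of Elmore delays and for minimizing the maximum Elmore delay.

Moreover, suppose that some tree of capacitance at most $C$ meets given delay bounds $\mathrm{rat}(t)$. Then, for fixed $\epsilon$, one can find in polynomial time a tree $Y$ with $C(Y)\le(1+\epsilon)C$ and $d_Y(t)\le(1+\epsilon)\mathrm{rat}(t)$ for all $t$.

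PROOF. For a weighted sum, use linear functions $f_t$. For the maximum, use $f_t(x)=x^j$ with $j=\lceil\epsilon^{-1}\ln(n+1)\rceil$, so that $n^{1/j}\le e^\epsilon$. For delay bounds, use $f_t(x)=\max\{0,x-\mathrm{rat}(t)\}$. In each case, select the best suitable tree from the list. ∎

### C. The RC routing oracle

Given delay prices $\mathrm{price}_t\ge0$ and a price $\mu\ge0$ for capacitance, the routing oracle has to minimize

$$\mathrm{price}(Y)+\mu\,C(Y)+\sum_{t\in S}\mathrm{price}_t\,d_Y(t).\tag{8}$$

For $\mu=0$, this is the objective of the Congestion-Aware Minimum Elmore Delay Steiner Tree Problem of [12].

*Corollary 13:* For fixed $\Lambda$, minimizing (8) over the routing trees in a $\Lambda$-graph has a polynomial-time approximation scheme in each of the following cases.

(a) All edge prices lie in $[\pi/\Lambda,\pi]$, and the sinks at any one vertex have total capacitance at most $\Lambda$.

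(b) $\pi\le\Lambda\big(\mu+\mathrm{res}(s)\sum_t\mathrm{price}_t\big)$.

PROOF. Let $Z$ be optimal, with value $\mathrm{OPT}$. We may assume that it has $\ell\ge1$ wires. Theorem 10 gives a tree of value at most $(1+\epsilon)\mathrm{OPT}+\epsilon\pi C(Z)$.

In case (a), $C(Z)\le3\Lambda\ell$ and $\mathrm{price}(Z)\ge\pi\ell/\Lambda$, so $\pi C(Z)\le3\Lambda^2\mathrm{OPT}$. In case (b), $\pi C(Z)\le\Lambda\,\mathrm{OPT}$. ∎

*Proposition 14:* With unrestricted edge prices, minimizing (8) has no polynomial-time approximation scheme unless *P* = *NP*, even in a grid with two layers.

PROOF. The Steiner tree problem in graphs has no such scheme [3]. Given an instance, represent each vertex by a row on the first layer and each edge by a column on the second. Wires along rows and columns have price zero. For an edge $\{v,w\}$, the vias from its column to the rows of $v$ and $w$ each get half its cost. All other vias are prohibitively expensive. Place the terminals in their rows, and set $\mu$ and the delay prices to zero. Contracting the rows and columns and omitting the expensive vias gives the original instance with every edge subdivided. ∎

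Finally, consider the resource sharing model of [12] with Elmore delays. We give it *soft capacities* as follows. Each wire either consumes space on its edge or is declared an overflow wire. One additional resource imposes a budget on the total capacitance of all nets plus $\Lambda$ times the number of overflow wires.

*Corollary 15:* Fix $\Lambda$ and $\epsilon>0$. For timing-constrained global routing with Elmore delays and soft capacities in a $\Lambda$-graph, one can compute in polynomial time a fractional solution whose maximum resource usage is within a factor $1+\epsilon$ of the minimum. The nets may have any number of pins.

PROOF. Given oracles with ratio $\sigma$, the algorithm of [15] solves the min-max resource sharing problem with ratio $\sigma(1+\omega)$, using polynomially many oracle calls for fixed $\omega>0$. The arrival time customers have an exact oracle [12, Lemma 7].

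Let $\mu$ be the current price per unit of the budget. Each wire takes the cheaper of its two options, so its effective congestion price is at most $\Lambda\mu$. Hence Corollary 13(b) applies in every call of the routing oracle. ∎

## VII. Conclusion

Elmore delay trees can be approximated arbitrarily well in the rectilinear plane and in routing graphs with bounded technology parameters. The reason is that a constant number of aggregate flows determine the delay of every sink up to a small error, provided that the branches are assembled in a balanced way.

The exponent of the running time grows very quickly with $\Lambda$ and $1/\epsilon$, and the algorithm has not been implemented. Two questions remain open: whether the exponent can be made independent of $\epsilon$, and which ratio is achievable for unrestricted congestion prices.
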